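# Revisiting RED-PRO with Gradient Step Denoisers: Towards Sharp Last-Iterate Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The RED-PRO model minimizes a convex data fidelity over the fixed points of a denoiser. For strictly pseudo-contractive (SPC) gradient step denoisers and step sizes of order $k^{-\alpha}$, Zhang, Zeng, Deng and Wang bound the objective gap of the best iterate by $O(k^{-\min\{\alpha,1-\alpha\}})$, assuming bounded iterates. We strengthen this result for the same algorithm and every $\alpha\in(0,1)$. Suppose that the potential and the fidelity are definable in an o-minimal structure, as the usual networks and least squares are. Then bounded iterates converge to a solution, and the gap of the last iterate is at most $o(k^{\alpha-1})$. No growth condition is needed, and the exponent is optimal. For least squares with a softplus potential or any piecewise affine SPC denoiser, we also remove the boundedness assumption. The iterate error and the absolute objective error are then exactly of order $k^{-\alpha}$, unless a fixed point minimizes the fidelity globally, in which case both decay faster than every power. Finally, we show that the SPC property alone does not make the iterates converge.

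## 1 Introduction

An operator $T:\mathbb R^n\to\mathbb R^n$ is $d$-strictly pseudo-contractive ($d$-SPC), with $d<1$, when

$$\|Tx-Ty\|^2\le\|x-y\|^2+d\|(x-Tx)-(y-Ty)\|^2\qquad\text{for all }x,y.\tag{1}$$

Its fixed points form a closed convex set. For a convex $L$-smooth fidelity $f$, the RED-PRO model [9]

$$f^*=\min_{x\in\operatorname{Fix}(T)}f(x)\tag{2}$$

is therefore a convex problem. We denote its solution set by $S$.

Zhang et al. [28] consider the gradient step (GS) denoiser $T=I-\nabla\psi$, where $\psi$ is an $L_\psi$-smooth input convex neural network (ICNN). They show that it satisfies (1) with $d=1-2/L_\psi$, and they solve (2) by

$$y^k=(1-w)x^{k-1}+wTx^{k-1},\qquad x^k=y^k-\mu_k\nabla f(y^k),\qquad \mu_k=\frac{c}{(1+k)^\alpha},\tag{3}$$

with $0<w<1-d$. Their rate theorem [28, Theorem 4.6] states that, if the iterates are bounded, there are constants $D_1,D_2$ such that

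$$\min_{k\le j\le2k}f(y^j)-f^*\le\frac{D_1^2}{ck^{1-\alpha}}+\frac{cD_2^2}{k^\alpha}.\tag{4}$$

This bound concerns a selected iterate, whereas the algorithm returns the last one. It is also never better than $k^{-1/2}$. Convergence of the sequence is quoted in [28, Theorem 4.5] from [9, 26] as a consequence of (1). We will see that (1) is insufficient for convergence to a single point.

The closest last-iterate theorem that we know is due to Boţ et al. [6]. For a smooth nonconstant potential it requires quadratic growth and $\alpha>1/2$. The experiments of [28] use $0.01\le\alpha\le0.25$. Our results cover all $\alpha\in(0,1)$:

1. **Last-iterate convergence without growth.** For definable GS denoisers, bounded iterates converge to a solution and $f(x^k)-f^*\le o(k^{\alpha-1})$ (Theorem 4.3). The same holds for the composite method of [6] (Corollary 4.5).
2. **Exact rates without boundedness.** For least squares with the softplus denoiser of [28], or with any piecewise affine SPC denoiser, $\|x^k-x^*\|$ and $|f(x^k)-f^*|$ are $O(k^{-\alpha})$. This order is attained on every instance with $\nabla f(x^*)\ne0$ (Theorem 4.4).
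3. **Sharpness.** The exponent $1-\alpha$ is optimal. Without the gradient structure, the iterates can circle forever, even for a semialgebraic firmly nonexpansive denoiser (Section 5).

Our rates are asymptotic, with constants that depend on the instance.

## 2 Related works

### 2.1 RED framework

Romano et al. [21] introduced regularization by denoising (RED), and Cohen et al. [9] recast it as (2). GS denoisers were proposed in [8, 14], and ICNNs in [1]. Iteration (3) is the hybrid steepest descent method. For merely convex $f$, its classical analysis gives $\operatorname{dist}(x^k,S)\to0$ under boundedness hypotheses [26]. This still allows motion along $S$, which need not be a singleton when the forward operator has a kernel.

### 2.2 Diagonal methods for bilevel problems

For a GS denoiser, (2) minimizes $f$ over $\arg\min\psi$. Diagonal methods for such problems take one step on $w\psi+\mu_kf$ and then decrease $\mu_k$ [23, 16]. Outer rates $O(k^{\alpha-1})$ are known for best or averaged iterates [17, 22].

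Boţ et al. [6, Theorem 2.3] assume Hölder growth of exponent $\varrho\in(1,2]$ and $1-1/\varrho<\alpha<1$. They obtain convergence of the sequence and a two-sided last-iterate rate $o(k^{\alpha-1})$. A smooth nonconstant potential forces $\varrho=2$. For monotone constraints, [7] obtains the last-iterate rate $o(k^{\alpha-1/2})$ for an extragradient method, under a summability condition of Attouch–Czarnecki type [3].

| Result | Hypotheses | $\alpha$ | Objective gap | Sequence |
|---|---|---|---|---|
| [28, Thm 4.6] | bounded iterates | $(0,1)$ | best, $\le O(k^{-\min\{\alpha,1-\alpha\}})$ | no rate |
| [6], smooth $\psi$ | quadratic growth | $(\frac12,1)$ | last, two-sided $o(k^{\alpha-1})$ | converges |
| Theorem 4.3 | bounded iterates, definable data | $(0,1)$ | last, $\le o(k^{\alpha-1})$ | converges |
| Theorem 4.4 | least squares, softplus or piecewise affine | $(0,1)$ | last, two-sided $O(k^{-\alpha})$ | error $O(k^{-\alpha})$ |

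Other algorithms, based on momentum or bisection, have faster rates in function values [18, 6, 27]. We do not address oracle complexity.

We borrow several ideas. Comparing a trajectory with a moving point that travels a finite distance goes back to [2, 4]. O-minimality was used for central paths in [12]. Reading a gradient step as a proximal step is classical, and is applied to denoisers in [15]. The error bound for piecewise affine maps is Robinson's [20]; see [24] for its use in fixed-point iterations. To our knowledge, the localization to the cluster set in Proposition 4.1 and the rate argument in Proposition 4.2 are new.

## 3 Preliminaries

Throughout, $c>0$, $0<\alpha<1$ and $0<w<1-d$. We write $[t]_+=\max\{t,0\}$, and $a_k\asymp b_k$ if $a_k/b_k$ eventually lies between two positive constants. Put

$$R=w(I-T),\quad T_w=I-R,\quad G_k=I-\mu_k\nabla f,\quad v^k=x^k-x^{k-1},\quad\delta_k=\mu_k-\mu_{k+1}.$$

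Then $x^k=G_kT_wx^{k-1}$ and $0\le\delta_k\le\mu_k/k$. With $\rho=(1-d-w)/w>0$, expanding (1) gives

$$\langle Rx-Ry,x-y\rangle\ge\tfrac{1+\rho}2\|Rx-Ry\|^2,\qquad\|T_wx-T_wy\|^2\le\|x-y\|^2-\rho\|Rx-Ry\|^2.\tag{5}$$

An ICNN is a function $\psi(x)=a^\top z_J+a_0$, where

$$z_1=\phi(H_1x+b_1),\qquad z_l=\phi(W_lz_{l-1}+H_lx+b_l)\quad(2\le l\le J).$$

The entries of $a$ and $W_l$ are nonnegative, and $\phi$ is convex and nondecreasing. The experiments of [28] use the softplus $\phi(t)=\beta^{-1}\log(1+e^{\beta t})$. A map is *piecewise affine* if it is affine on each of finitely many closed polyhedra covering $\mathbb R^n$.

**Definition 3.1** ([10]). An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^m$ that contains the semialgebraic sets and is closed under Boolean operations, products and coordinate projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. Its members are called *definable*. A function is definable if its graph, over the set where it is finite, is definable.

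We fix one such structure. Sums, quotients, compositions and partial suprema preserve definability. By Wilkie's theorem [25], the structure can be chosen to contain the exponential function. Least squares is then definable, and so is every ICNN with softplus, ELU or piecewise polynomial activations.

**Proposition 3.2** ([10]).

- (i) *A definable family of nonempty sets has a definable selection.*
- (ii) *A definable function $(0,\bar\mu)\to\mathbb R$ is monotone on some interval $(0,\mu')$.*

**Proposition 3.3** ([13, 5]).

- (i) *If $P$ is a polyhedron, $\ell$ is an affine map and $Z=P\cap\ell^{-1}(0)\neq\emptyset$, then $\operatorname{dist}(x,Z)\le M(\operatorname{dist}(x,P)+\|\ell(x)\|)$ for some $M$ and all $x$.*
- (ii) *A continuous monotone map $\mathbb R^n\to\mathbb R^n$ has convex level sets, and the closure of its range is convex.*

The next estimate passes from the shortest step in a window to the last step.

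**Proposition 3.4.** *If the iterates of (3) are bounded, then for large $k$, uniformly in $1\le N\le k/2$,*

$$\|v^k\|\le\min_{k-N<j\le k}\|v^j\|+O(N\mu_k/k).$$

*Proof.* We have $v^{j+1}=G_{j+1}T_wx^j-G_{j+1}T_wx^{j-1}+\delta_j\nabla f(y^j)$. The map $G_{j+1}T_w$ is nonexpansive once $\mu_{j+1}\le2/L$. Hence $\|v^{j+1}\|\le\|v^j\|+O(\mu_j/j)$, and summation gives the claim. $\square$

## 4 Last-iterate convergence

### 4.1 Two consequences of definability

The usual convergence proof compares the iterates with a fixed solution. This produces errors that need not be summable. We compare them instead with a minimizer of the current objective over a small, possibly nonconvex, neighborhood of their own cluster set.

**Proposition 4.1.** *Let $F_\mu:\mathbb R^n\to\mathbb R\cup\{\infty\}$, $0<\mu<\bar\mu$, be lower semicontinuous functions with $(x,\mu)\mapsto F_\mu(x)$ definable. Let $\{x^k\}$ be any bounded sequence, and let $\epsilon_k\ge0$ be summable. Suppose that for large $k$ we have $F_{\mu_k}(x^k)<\infty$ and*

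$$2\big(F_{\mu_k}(x^k)-F_{\mu_k}(z)\big)\le\|x^{k-1}-z\|^2-\|x^k-z\|^2+\epsilon_k\qquad\text{for all }z.\tag{6}$$

*Then $\{x^k\}$ converges. If a closed ball $K$ contains a tail of the sequence, then $\Delta_k=F_{\mu_k}(x^k)-\min_KF_{\mu_k}$ is nonnegative and summable on a tail.*

*Proof.* Let $K$ be any finite union of closed balls containing a tail, and let $D$ be its diameter. Choose a definable $z(\mu)\in\arg\min_KF_\mu$ and put $z^k=z(\mu_k)$. Each coordinate of $z^k$ is bounded and eventually monotone. Thus $\sum\|z^k-z^{k-1}\|<\infty$ and $z^k\to\bar z\in K$. Taking $z=z^k$ in (6) gives

$$\|x^k-z^k\|^2+2\Delta_k\le\|x^{k-1}-z^{k-1}\|^2+2D\|z^k-z^{k-1}\|+\epsilon_k.$$

For large $k$ we have $x^k\in K$, so $\Delta_k\ge0$. Hence $\sum\Delta_k<\infty$ and $\lim\|x^k-\bar z\|$ exists.

Let $\Omega$ be the compact set of cluster points, and fix $\varepsilon>0$. Cover $\Omega$ by finitely many open balls of radius $\varepsilon$ centered in $\Omega$. The union $K$ of their closures contains a tail. The corresponding $\bar z$ lies within $\varepsilon$ of a cluster point, so $\lim\|x^k-\bar z\|\le\varepsilon$. Therefore $\operatorname{diam}\Omega\le2\varepsilon$. Since $\varepsilon$ is arbitrary, $\Omega$ is a single point. $\square$

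Summability of $\Delta_k$ controls only the best iterate, because the objective changes with $k$. The following result recovers the last iterate.

**Proposition 4.2.** *Let $m:(0,\bar\mu)\to[0,\infty)$ be definable, let $\Delta_k\ge0$ be summable, and put $e_k=\Delta_k-m(\mu_k)$. Suppose that for an integer $p\ge1$, a constant $M\ge0$ and all large $k$,*

$$e_{k+1}\le e_k+\frac1k\big(\Delta_k+m(2\mu_k)+M\mu_k^p\big).\tag{7}$$

*Then $[e_k-\eta\mu_k^p]_+=o(1/k)$ for every $\eta>0$.*

*Proof.* Put $\tilde m(\mu)=m(\mu)+\mu^p$. The definable ratio $\tilde m(2\mu)/\tilde m(\mu)$ has a limit in $[0,\infty]$ as $\mu\downarrow0$. A limit above $2^p$ would give $\tilde m(2^{-j})=o(2^{-jp})$, contradicting $\tilde m(\mu)\ge\mu^p$. Hence

$$m(2\mu)\le2^{p+1}\big(m(\mu)+\mu^p\big)\qquad\text{for small }\mu.$$

Choose $N\ge2^{p+1}$ with $(N-p)\eta\ge M+2^{p+1}$. Since $m\ge0$, we have $2^{p+1}m(\mu_k)\le N(\Delta_k-e_k)$. Also $\mu_{k+1}^p\ge(1-p/k)\mu_k^p$. Substitution in (7) yields

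$$e_{k+1}-\eta\mu_{k+1}^p\le\Big(1-\frac Nk\Big)(e_k-\eta\mu_k^p)+\frac{N+1}k\Delta_k.$$

For large $k$, the numbers $u_k=[e_k-\eta\mu_k^p]_+$ thus satisfy $u_{k+1}\le u_k+(N+1)\Delta_k/k$ and $u_k\le\Delta_k$. Iterating from $j$ to $k$ and averaging over $k/2\le j\le k$ gives

$$u_k\le\frac{2(N+2)}k\sum_{i\ge k/2}\Delta_i=o(1/k).\qquad\square$$

### 4.2 RED-PRO with network denoisers

The first theorem keeps the boundedness hypothesis and the parameter range of (4). It is proved in Appendix A.

**Theorem 4.3.** *Let $\psi$ be convex and $L_\psi$-smooth, let $f$ be convex and $L$-smooth, and let both be definable. Run (3) with $T=I-\nabla\psi$ and $0<w<2/L_\psi$. If $\{x^k\}$ is bounded, then:*

- (i) *$x^k$ and $y^k$ converge to one point $x^*\in S$;*
- (ii) *$[f(x^k)-f^*]_+=o(k^{\alpha-1})$;*
- (iii) *$x^k-Tx^k=-\dfrac{\mu_k}{w}\big(\nabla f(x^*)+o(1)\big)$.*

The second theorem treats the least-squares fidelity used in [28]. It assumes neither bounded iterates nor a unique solution. It is proved in Appendix B.

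**Theorem 4.4.** *Let $f(x)=\frac12\|Ax-b\|^2$ with arbitrary $A,b$. Suppose that $\operatorname{Fix}(T)\ne\emptyset$ and that one of the following holds:*

- (a) *$T=I-\nabla\psi$, where $\psi$ is an $L_\psi$-smooth softplus ICNN and $d=1-2/L_\psi$;*
- (b) *$T$ is a piecewise affine $d$-SPC operator.*

*Then, from every starting point, (3) converges to some $x^*\in S$. Moreover:*

- (i) *if $\nabla f(x^*)\ne0$, then $\|x^k-x^*\|\asymp k^{-\alpha}$ and $f^*-f(x^k)\asymp k^{-\alpha}$;*
- (ii) *if $\nabla f(x^*)=0$, then $\|x^k-x^*\|+|f(x^k)-f^*|=O(e^{-\kappa k^{1-\alpha}})$ for some $\kappa>0$.*

In case (i) the gap $f(x^k)-f^*$ is eventually negative, so the iterates approach $\operatorname{Fix}(T)$ from outside.

Propositions 4.1 and 4.2 also apply to the nonsmooth method of [6, 16]. The proof is in Appendix C.

**Corollary 4.5.** *Let $\psi,f,w$ be as in Theorem 4.3. Let $\hat\psi,\hat f$ be proper, lower semicontinuous, convex and definable. Put $\bar\psi=\psi+\hat\psi$ and $\bar f=f+\hat f$, and suppose that $\bar f$ attains a finite minimum $\bar f^*$ on $\arg\min\bar\psi$. If the sequence*

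$$x^k=\operatorname{prox}_{w\hat\psi+\mu_k\hat f}\big(x^{k-1}-w\nabla\psi(x^{k-1})-\mu_k\nabla f(x^{k-1})\big)$$

*is bounded, then it converges to such a minimizer, and*

$$[\bar f(x^k)-\bar f^*]_+=o(k^{\alpha-1}),\qquad\bar\psi(x^k)-\min\bar\psi=o(k^{-\alpha}).$$

*Remark 4.6.* Convexity gives $f(y^k)\le f(x^k)+\mu_k\|\nabla f(y^k)\|^2$. Theorem 4.3 therefore implies $f(y^k)-f^*\le o(k^{\alpha-1})+O(k^{-\alpha})$, a last-iterate form of (4). The second term is unavoidable at $y^k$ (Section 5.1) and absent at the output $x^k$.

*Remark 4.7.* Class (b) needs no gradient structure. It contains $(1-\lambda)I+\lambda U$, where $\lambda=1/(1-d)$ and $U$ is a ReLU or MaxMin network whose weight matrices have spectral norm at most one. Such networks are dense among nonexpansive maps, uniformly on compact sets [11, 19]. Hence class (b) is dense among all $d$-SPC operators.

## 5 Examples

### 5.1 Optimality of the exponents

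Take $n=1$, $\psi=0$ and an even $p\ge4$. Let $f(x)=x^p/p$ on $[-1,1]$, continued along its tangents. For small $x^0>0$, the iterates $x^k=x^{k-1}-\mu_k(x^{k-1})^{p-1}$ decrease to zero, and $(x^k)^{2-p}-(x^{k-1})^{2-p}\sim(p-2)\mu_k$. Thus

$$f(x^k)-f^*\asymp k^{-(1-\alpha)p/(p-2)}.$$

Since $p$ is arbitrary, the exponent in Theorem 4.3(ii) cannot be improved.

Next take $\psi(x)=x^2/2$, $w=3/2$ and $f(x)=(x-1)^2/2$. Theorems 4.4 and 4.3(iii) give $x^k\sim2\mu_k/3$. Hence $y^k=-x^{k-1}/2\sim-\mu_k/3$ and $f(y^k)-f^*\sim\mu_k/3$, as asserted in Remark 4.6.

### 5.2 The SPC property is not enough

**Proposition 5.1.** *For each $\alpha\in(0,1)$ there are a semialgebraic firmly nonexpansive ($d=-1$) operator $T$ on $\mathbb R^3$ with nonempty compact fixed-point set, a least-squares $f$, and a starting point with the following property. For all $c,w\in(0,1]$, the iterates (3) are bounded and their cluster set is a circle of positive radius.*

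*Proof.* Choose an integer $q\ge2$ so large that $p=\lfloor q/\alpha\rfloor\ge q+2$. Put $s=2p-q-1\ge p+1$ and $\varepsilon=(s+p)^{-2}$. On the set $K=\{(\xi,h)\in\mathbb C\times\mathbb R:|\xi|\le1,\ 0\le h\le1\}$ define

$$B(\xi,h)=\big(\varepsilon(h^s+ih^p)\xi,\ h^q\big).$$

The quadratic form of its Jacobian in the direction $(u,\tau)$ is at least

$$\varepsilon h^s|u|^2-\sqrt\varepsilon\,h^{p-1}|u||\tau|+qh^{q-1}\tau^2.$$

This is nonnegative because $s+q-1=2(p-1)$. So $B$ is monotone on $K$.

Let $Tx$ be the point $y\in K$ with $\langle y+B(y)-x,z-y\rangle\ge0$ for all $z\in K$. It exists by Brouwer's theorem. Adding two such inequalities gives $\|y-y'\|^2\le\langle x-x',y-y'\rangle$, so $T$ is single-valued and firmly nonexpansive. It is semialgebraic by quantifier elimination. Testing with $z=(\xi,0)$ shows that a fixed point $(\xi,h)$ has $h=0$. Since $B$ vanishes there, $\operatorname{Fix}(T)=K\cap\{h=0\}$.

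For $(\xi,t)\in K$, let $h\in[t/2,t]$ solve $h+h^q=t$, and put $\zeta=1+\varepsilon h^s+i\varepsilon h^p$. Then $T(\xi,t)=(\xi/\zeta,h)$. Take $f(\xi,t)=(t-1)^2/2$ and $x^0=(1,0)$. The iterates $x^k=(\xi_k,t_k)$ stay in $K$ and satisfy

$$\xi_{k+1}=(1-w+w/\zeta_k)\xi_k,\qquad t_{k+1}=\Theta_k(t_k):=(1-\mu_{k+1})(t_k-wh_k^q)+\mu_{k+1}.$$

Each $\Theta_k$ is nondecreasing, since $t-wh^q=(1-w)t+wh$.

We claim that $t_k\asymp\nu_k:=\mu_k^{1/q}$. Let $M=2(2/w)^{1/q}$. If $t\ge M\nu_k$, then $\Theta_k(t)\le t-\mu_k$. As $\sum\mu_k=\infty$, the inequality $t_k\le M\nu_k$ holds for arbitrarily large $k$. It then persists, because $\nu_k-\nu_{k+1}=o(\mu_k)$ gives $\Theta_k(M\nu_k)\le M\nu_{k+1}$. For the lower bound, if $0<\eta\le1/4$, then

$$\Theta_k(\eta\nu_k)\ge\eta\nu_k-\tfrac14\mu_k+\tfrac34\mu_{k+1}\ge\eta\nu_{k+1}.$$

Since $t_1>0$, a small enough $\eta$ gives $t_k\ge\eta\nu_k$ for all $k\ge1$. This proves the claim.

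Now $\alpha p\le q<\alpha s$, so $\sum h_k^p=\infty$ and $\sum h_k^s<\infty$. The multiplier $1-w+w/\zeta_k$ is nonzero. Because $p<s<2p$, its modulus is $1-O(h_k^s)$ and its argument is asymptotic to $-w\varepsilon h_k^p$. Thus $|\xi_k|$ has a positive limit, while $\arg\xi_k\to-\infty$ with increments tending to zero. Since $t_k\to0$, the cluster set is a full circle. $\square$

## 6 Conclusion

For definable GS denoisers, the best-iterate estimate of [28] improves to a last-iterate estimate with an optimal exponent, and the sequence converges for every $\alpha\in(0,1)$. For least squares with softplus or piecewise affine denoisers, boundedness is automatic and the iterates themselves converge at a known rate. The SPC property alone gives neither convergence statement. We leave open explicit constants in terms of the network weights, and the extension to methods with momentum.

## A The proof of Theorem 4.3

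All inequalities involving $k$ are for sufficiently large $k$.

**Step 1: a potential for the iteration.** For $0<\mu\le1/(2L)$ define

$$f_\mu(x)=\max_u\Big\{f(x+u)-\frac{\|u\|^2}{2\mu}\Big\},\qquad F_\mu=w\psi+\mu f_\mu.$$

The function $f_\mu(x)$ is convex in $x$, nondecreasing in $\mu$, and jointly definable. Convexity and smoothness of $f$ give

$$f(x)+\tfrac\mu2\|\nabla f(x)\|^2\le f_\mu(x)\le f(x)+\mu\|\nabla f(x)\|^2.\tag{8}$$

The maximized function is strongly concave in $u$. If $x=y-\mu\nabla f(y)$, its stationary point is $u=y-x$. Using this same $u$ in the definition of $f_\mu(z)$, we obtain

$$f_\mu(x)=f(y)-\tfrac\mu2\|\nabla f(y)\|^2,\qquad f_\mu(z)\ge f_\mu(x)+\langle\nabla f(y),z-x\rangle\quad\text{for all }z.\tag{9}$$

Convexity and smoothness of $\psi$ give

$$\psi(x^k)\le\psi(z)+\langle\nabla\psi(x^{k-1}),x^k-z\rangle+\tfrac{L_\psi}2\|v^k\|^2.$$

Put $E_k=F_{\mu_k}(x^k)$ and $\gamma=1-wL_\psi/2>0$. Since $v^k=-w\nabla\psi(x^{k-1})-\mu_k\nabla f(y^k)$, the last two displays imply

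$$E_k-F_{\mu_k}(z)\le\langle v^k,z-x^k\rangle+(1-\gamma)\|v^k\|^2.\tag{10}$$

Expanding the inner product shows that (6) holds with $\epsilon_k=\|v^k\|^2$.

From $f\le f_{\mu_{k+1}}\le f_{\mu_k}$ we get $F_{\mu_{k+1}}\le F_{\mu_k}-\delta_kf$. Thus (10), at index $k+1$ with $z=x^k$, yields

$$E_{k+1}+\gamma\|v^{k+1}\|^2\le E_k-\delta_kf(x^k).\tag{11}$$

**Step 2: convergence.** The sequences $E_k$ and $f(x^k)$ are bounded, and $\sum\delta_k<\infty$. By (11), $\sum\|v^k\|^2<\infty$. Proposition 4.1 now gives $x^k\to x^*$. Passing to the limit in the formula for $v^k$ gives $\nabla\psi(x^*)=0$, and so $y^k\to x^*$.

Subtract constants so that $\psi(x^*)=f(x^*)=0$. Then $\psi\ge0$, and (6) and (8)–(11) remain valid. Write $g=\nabla f(x^*)$.

**Step 3: the residual and optimality.** By (8), $F_{\mu_j}(x^*)\le\mu_j^2\|g\|^2$. Sum (6) with $z=x^*$ over $k/4\le j\le k/2$. Some index $j_0$ in this range then satisfies

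$$E_{j_0}\le O(1/k+\mu_k^2)=O(\mu_k).$$

Also $E_k\ge\mu_kf(x^k)\ge-O(\mu_k)$. Summing (11) from $j_0$ to $k-1$ gives $\sum_{k/2<j\le k}\|v^j\|^2=O(\mu_k)$. Proposition 3.4 with $N=\lceil k^{(1+\alpha)/2}\rceil$ yields

$$\|v^k\|=O\big(\sqrt{\mu_k/N}+N\mu_k/k\big)=o(\mu_k).$$

Hence $w\nabla\psi(x^k)=-v^{k+1}-\mu_{k+1}\nabla f(y^{k+1})=-\mu_k(g+o(1))$, which is (iii).

For $z\in\operatorname{Fix}(T)$, monotonicity gives $\langle\nabla\psi(x^k),x^k-z\rangle\ge0$. Dividing by $\mu_k$ and passing to the limit gives $\langle g,z-x^*\rangle\ge0$. Thus $x^*\in S$, which proves (i). In our normalization, $f^*=0$.

**Step 4: the objective.** If $g=0$, then $f\ge0$ and $F_\mu(x^*)=0$. The sequence $E_k\ge0$ is nonincreasing by (11) and summable by (6). Therefore $\mu_kf(x^k)\le E_k=o(1/k)$, which gives (ii).

Suppose that $g\ne0$. Let $K$ be the closed unit ball about $x^*$, and set

$$a=(\tfrac12-\gamma)\|g\|^2,\qquad m(\mu)=a\mu^2-\min_KF_\mu,\qquad e_k=E_k-a\mu_k^2.$$

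By smoothness of $\psi$ and (9) with $y=x^*$,

$$F_\mu(x^*-\mu g)\le\tfrac12(wL_\psi-1)\mu^2\|g\|^2=a\mu^2.$$

So the definable function $m$ is nonnegative near zero. Moreover, $e_k=\Delta_k-m(\mu_k)$, where $\Delta_k=E_k-\min_KF_{\mu_k}$ is nonnegative and summable by Proposition 4.1.

By (8), $F_{2\mu}-F_\mu=\mu f+O(\mu^2)$ uniformly on $K$. Consequently,

$$-\mu_kf(x^k)=E_k-F_{2\mu_k}(x^k)+O(\mu_k^2)\le\Delta_k+m(2\mu_k)+M\mu_k^2$$

for some $M\ge0$. The right side is nonnegative, $\delta_k\le\mu_k/k$, and $\mu_k^2-\mu_{k+1}^2=O(\mu_k^2/k)$. Hence (11) implies (7) with $p=2$ and a larger $M$. Proposition 4.2 with $\eta=\gamma\|g\|^2/2$ gives

$$[E_k-(a+\eta)\mu_k^2]_+=o(1/k).$$

Since $a+\eta<\frac12\|g\|^2$ and $\nabla f(x^k)\to g$, inequality (8) finally gives

$$\mu_kf(x^k)\le E_k-\tfrac12\mu_k^2\|\nabla f(x^k)\|^2\le E_k-(a+\eta)\mu_k^2.$$

Dividing by $\mu_k$ proves (ii). $\square$

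## B The proof of Theorem 4.4

Write $C=\operatorname{Fix}(T)=R^{-1}(0)$. The letters $\kappa$ and $M$ denote positive constants that do not depend on $k$ and may change between formulas.

**Lemma B.1.** *The set $C$ is a polyhedron, and $\|Rx\|\ge\kappa\min\{1,\operatorname{dist}(x,C)\}$ for all $x$.*

*Proof.* In case (a), let $\pi_j(x)$ be the pre-activation of neuron $j$. Let $\omega_j(x)$ be the derivative of the network output with respect to that neuron's output. The chain rule gives

$$\nabla^2\psi=\sum_j\omega_j\,\phi''(\pi_j)\,\nabla\pi_j\nabla\pi_j^\top.$$

Each $\omega_j$ is a sum over paths of products of nonnegative weights and values of $\phi'>0$. So it is either identically zero or everywhere positive. Call $j$ *active* in the second case. A neuron that feeds an active neuron through a positive weight is itself active.

Let $V_0$ be the common kernel of the rows of the matrices $H_l$ that belong to active neurons. By induction over the layers, $\langle\nabla\pi_j(x),u\rangle=0$ for all active $j$ if and only if $u\in V_0$. Since $\phi''>0$, we obtain $\ker\nabla^2\psi(x)=V_0$ for every $x$.

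Fix $z\in C$. Integrating the Hessian shows that $R$ is invariant under translations by $V_0$ and takes values in $V_0^\perp$. For a unit vector $u\perp V_0$, the function $t\mapsto\langle R(z+tu),u\rangle$ vanishes at zero and is nondecreasing. By compactness, its derivative on $[0,1]$ is at least some $\kappa>0$, uniformly in $u$. Hence $C=z+V_0$, and the bound follows.

In case (b), $C$ is convex and is a finite union of polyhedra, so it is a polyhedron. On a piece that meets $C$, Proposition 3.3(i) gives $\operatorname{dist}(x,C)\le M\|Rx\|$. The image under $R$ of any other piece is a closed polyhedron that avoids zero, so $\|Rx\|$ is bounded away from zero there. $\square$

Since $AC$ is a polyhedron, $b$ has a projection $\hat b$ onto it. Thus $S=\{x\in C:Ax=\hat b\}$ is a nonempty polyhedron. Translate the coordinates, changing $b$ accordingly, so that $0$ lies in the relative interior $\operatorname{ri}S$. Put $V=\operatorname{span}S$ and $g=-A^\top b$. Then

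$$S=C\cap\ker A,\qquad\nabla f(x)=g+A^\top Ax\in V^\perp,\qquad\langle g,z\rangle\ge0\quad(z\in C).$$

In particular, $\nabla f=g$ on $S$. The next lemma shows that, near $S$ and away from its relative boundary, the denoiser causes no motion along $S$.

**Lemma B.2.**

- (i) *For each nonempty polytope $Q\subset S$ there are $r>0$ and $t_0\in(0,1)$ such that $R(z+h)=Rh\in V^\perp$ whenever $0<t\le t_0$, $z\in(1-t)Q$ and $\|h\|\le rt$.*
- (ii) *There is $h^*$ with $R(\mu h^*)=-\mu g+O(\mu^2)$ as $\mu\downarrow0$.*

*Proof.* In case (a), $C=V_0\supset V$, so (i) follows from the previous proof. Optimality gives $g\perp V_0$. We can therefore solve $w\nabla^2\psi(0)h^*=-g$, and Taylor's formula gives (ii).

Consider case (b). For $z\in C$, the map $h\mapsto R(z+h)$ agrees near zero with a positively homogeneous piecewise linear map $R_z$. By scaling, $R_z$ satisfies the first inequality of (5) everywhere.

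If $z\in\operatorname{ri}S$, then $R_z$ vanishes on $V$. Hence $\langle R_zh,h-u\rangle\ge0$ for all $u\in V$, which forces $R_zh\perp V$. For such $z$ and small $h$ we thus have $\langle R(z+h)-Rh,z\rangle=0$. By (5), $R(z+h)=Rh$.

Choose $r_0>0$ such that $R(q+h)=R_qh$ for $\|h\|\le r_0$, whenever $q$ is zero or a vertex of $Q$. Choose $t_0\in(0,1)$ with $t_0\|q\|\le r_0/2$ for all vertices $q$. The points $(1-t_0)q$ lie in $\operatorname{ri}S$. So there is $r\in(0,r_0/(2t_0)]$ such that

$$R_q(h-t_0q)=R_0h\qquad\text{for all vertices }q\text{ and }\|h\|\le rt_0.$$

Scaling by $t/t_0$ gives $R((1-t)q+h)=Rh$ for $\|h\|\le rt$. The level sets of $R$ are convex, so this extends from the vertices to all of $Q$. This proves (i).

The range of $R_0$ is a finite union of polyhedral cones. By Proposition 3.3(ii), it is a closed convex cone. If it did not contain $-g$, there would be $u$ with $\langle u,R_0h\rangle\le0<\langle u,-g\rangle$ for all $h$. Taking $h=u$ and using (5) gives $R_0u=0$. Then $tu\in C$ for small $t>0$, contradicting $\langle g,\cdot\rangle\ge0$ on $C$. Hence $R_0h^*=-g$ for some $h^*$, which proves (ii). $\square$

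We now prove the theorem. The Lipschitz map $\Phi(x)=(Rx,AT_wx)$ vanishes on $S$. Since $Ax=AT_wx+ARx$, Proposition 3.3(i) and Lemma B.1 give

$$\|\Phi(x)\|\ge\kappa\min\{1,\operatorname{dist}(x,S)\}.\tag{12}$$

Put $s_k=\operatorname{dist}(x^k,S)$. We take $k$ large throughout, so that in particular $\mu_k\le\rho$ and $2\mu_k\|A\|^2\le1$.

**Step 1: $s_k\to0$.** Write $x=x^{k-1}$, $y=y^k$ and $\mu=\mu_k$. For $z\in S$ we have $Az=0$ and $\langle g,z\rangle=0$. Expanding the gradient step and using (5) gives

$$\|x^k-z\|^2\le\|x-z\|^2-\rho\|Rx\|^2-\mu\|Ay\|^2-2\mu\langle g,y\rangle+2\mu^2\|g\|^2.$$

If $\operatorname{dist}(x,C)\le1$, then $\operatorname{dist}(y,C)\le\operatorname{dist}(x,C)\le\|Rx\|/\kappa$. Hence

$$-2\mu\langle g,y\rangle\le2\mu\|g\|\operatorname{dist}(y,C)\le\tfrac\rho2\|Rx\|^2+M\mu^2\|g\|^2.$$

Otherwise $\|Rx\|\ge\kappa$, and for small $\mu$,

$$-2\mu\langle g,y\rangle=2\mu\langle b,Ay\rangle\le\tfrac\mu2\|Ay\|^2+2\mu\|b\|^2\le\tfrac\mu2\|Ay\|^2+\tfrac\rho2\|Rx\|^2.$$

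In both cases, (12) yields

$$\|x^k-z\|^2\le\|x^{k-1}-z\|^2-\kappa\mu_k\min\{1,s_{k-1}^2\}+M\|g\|^2\mu_k^2\qquad(z\in S).\tag{13}$$

Take $z$ nearest to $x^{k-1}$, and fix $\varepsilon\in(0,1)$. For large $k$, if $s_{k-1}^2\ge\varepsilon$ then $s_k^2\le s_{k-1}^2-\kappa\varepsilon\mu_k/2$, and otherwise $s_k^2\le2\varepsilon$. Since $\sum\mu_k=\infty$, it follows that $s_k\to0$.

If $g=0$, then (13) gives $s_k^2\le(1-\kappa\mu_k)s_{k-1}^2$, and also $\|x^j-x^k\|\le2s_k$ for $j\ge k$. So $x^k$ converges to some $x^*\in S$ at the rate in (ii), and $f(x^k)-f^*=\frac12\|A(x^k-x^*)\|^2$. This proves (ii). From now on, $g\neq0$.

**Step 2: boundedness.** Let $\Pi$ be the orthogonal projection onto $V$. Put $\xi^k=\Pi x^k$ and $h^k=x^k-\xi^k$, so that $\|h^k\|\le s_k$. Since $\Pi\nabla f=0$, we have $\xi^{k+1}=\Pi T_wx^k$.

If $z\in V$ and $R(z+h^k)\perp V$, then $\Pi T_w(z+h^k)=z$. Nonexpansiveness of $\Pi T_w$ then gives

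$$\|\xi^{k+1}-z\|\le\|x^k-(z+h^k)\|=\|\xi^k-z\|.\tag{14}$$

By Lemma B.2(i) with $Q=\{0\}$, this applies to $z=0$ for all large $k$. Thus $\{x^k\}$ is bounded. Intersecting $S$ with a large cube, we fix a polytope $Q\subset S$ that contains the projections of all iterates onto $S$. Let $r,t_0$ be its constants from Lemma B.2.

**Step 3: $s_k=O(\mu_k)$.** Put

$$t_k=\mu_k(1+\|h^*\|)/r,\qquad Z_k=(1-t_k)Q+\mu_kh^*,\qquad\sigma_k=\operatorname{dist}(x^{k-1},Z_k).$$

The Hausdorff distance between $Z_k$ and $Q$ is $O(\mu_k)$, so $|\sigma_k-s_{k-1}|=O(\mu_k)$. The Hausdorff distance between $Z_k$ and $Z_{k+1}$ is $O(\delta_k)=O(\mu_k^2)$.

Let $\bar x\in Z_k$ be nearest to $x^{k-1}$. Then $\Phi(\bar x)=O(\mu_k)$, and Lemma B.2 gives $R\bar x=R(\mu_kh^*)=-\mu_kg+O(\mu_k^2)$. Therefore

$$G_kT_w\bar x=\bar x-R\bar x-\mu_kg-\mu_kA^\top AT_w\bar x=\bar x+O(\mu_k^2).\tag{15}$$

Put $u^k=Rx^{k-1}-R\bar x$ and $\ell_k=\|x^k-G_kT_w\bar x\|$. We have $\|G_ky-G_ky'\|^2\le\|y-y'\|^2-\mu_k\|A(y-y')\|^2$. Combining this with (5) and $\mu_k\le\rho$ gives

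$$\ell_k^2\le\sigma_k^2-\tfrac\rho2\|u^k\|^2-\tfrac{\mu_k}2\|\Phi(x^{k-1})-\Phi(\bar x)\|^2.$$

By (12) and Step 1, $\sigma_k\le M\|\Phi(x^{k-1})-\Phi(\bar x)\|+M\mu_k$. So for some fixed $\kappa_1>0$,

$$\ell_k^2\le(1-2\kappa_1\mu_k)\sigma_k^2-\tfrac\rho2\|u^k\|^2+O(\mu_k^3).$$

By (15), $\sigma_{k+1}\le\ell_k+O(\mu_k^2)$. Square this, and use $\ell_k\le\sigma_k$ and $M\mu_k^2\sigma_k\le\kappa_1\mu_k\sigma_k^2+O(\mu_k^3)$. We obtain

$$\sigma_{k+1}^2\le(1-\kappa_1\mu_k)\sigma_k^2-\tfrac\rho2\|u^k\|^2+M\mu_k^3.\tag{16}$$

Since $\alpha<1$, eventually $\mu_{k+1}^2\ge(1-\kappa_1\mu_k/2)\mu_k^2$. Induction in (16) gives $\sigma_k^2\le M'\mu_k^2$ for a sufficiently large $M'\ge2M/\kappa_1$. Hence $s_k\le M_1\mu_k$ for a fixed $M_1$.

**Step 4: convergence of the iterates.** Fix a large $k$ and put $t=M_1\mu_k/r\le t_0$. Let $z$ be $(1-t)$ times the projection of $x^k$ onto $S$. For every $j\ge k$ we have $\|h^j\|\le M_1\mu_j\le rt$. Lemma B.2(i) and (14) therefore give

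$$\|\xi^j-z\|\le\|\xi^k-z\|=O(\mu_k)\qquad(j\ge k).$$

Thus $\sup_{j\ge k}\|x^j-x^k\|=O(\mu_k)$. The sequence converges to some $x^*\in S$, with $\|x^k-x^*\|=O(\mu_k)$.

**Step 5: matching lower bounds.** Let $N=\lceil\sqrt k\,\rceil$. Summing (16) over $k-N<j\le k$ gives

$$\min_{k-N<j\le k}\|u^j\|^2=O(\mu_k^2/N+\mu_k^3)=o(\mu_k^2).$$

Since $Ay^j=O(\mu_j)$, we have $v^j=-Rx^{j-1}-\mu_jg+O(\mu_j^2)=-u^j+O(\mu_j^2)$. Proposition 3.4 now gives $v^k=o(\mu_k)$, and hence $Rx^k=-\mu_kg+o(\mu_k)$.

By (5), $\langle Rx^k,x^k-x^*\rangle\ge\frac12\|Rx^k\|^2$. Together with Step 4, this gives

$$\big(\tfrac12\|g\|^2-o(1)\big)\mu_k\le-\langle g,x^k-x^*\rangle\le\|g\|\,\|x^k-x^*\|=O(\mu_k).$$

Finally, $f(x^k)-f^*=\langle g,x^k-x^*\rangle+O(\mu_k^2)$. Both assertions of (i) follow. $\square$

## C The proof of Corollary 4.5

Let $x'$ be a solution, and normalize $\bar\psi(x')=\bar f(x')=0$. Put $F_\mu=w\bar\psi+\mu\bar f$ and $E_k=F_{\mu_k}(x^k)$. The optimality condition for the proximal step, with convexity and smoothness of $w\psi+\mu_kf$, gives

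$$E_k-F_{\mu_k}(z)\le\langle v^k,z-x^k\rangle+\tfrac12(wL_\psi+\mu_kL)\|v^k\|^2\qquad\text{for all }z.$$

For large $k$ this implies (6) with $\epsilon_k=\|v^k\|^2$. It also implies (11) with $\bar f$ and $\gamma/2$ in place of $f$ and $\gamma$. Since $\bar\psi\ge0$ and $\bar f$ is bounded below on bounded sets, $\sum\|v^k\|^2<\infty$. By Proposition 4.1, $x^k$ converges to some $x^*$.

Let $K$ be a closed ball containing $x'$ and all iterates, and put $m(\mu)=-\min_KF_\mu\ge0$. Then $E_k=\Delta_k-m(\mu_k)$ with $\Delta_k\ge0$ summable, and

$$-\mu_k\bar f(x^k)=E_k-F_{2\mu_k}(x^k)\le\Delta_k+m(2\mu_k).$$

Thus (7) holds for $e_k=E_k$, with $M=0$ and any $p$. Taking $p>1/\alpha$ in Proposition 4.2 gives

$$[w\bar\psi(x^k)+\mu_k\bar f(x^k)]_+=o(1/k).\tag{17}$$

Hence $[\bar f(x^k)]_+=o(k^{\alpha-1})$ and $\bar\psi(x^k)\to0$. By lower semicontinuity, $x^*$ is a solution, and then $\bar f(x^k)\to0$. Returning to (17) gives $\bar\psi(x^k)=o(k^{-\alpha})$. $\square$
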